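# Typical number of local optima of the p-spin Ising model in a strong field

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number $\mathcal N$ of local optima of the Ising $p$-spin model with Gaussian couplings in a magnetic field $h$ is compared with its average $\langle\mathcal N\rangle$. For each $p\ge2$ and each fixed $h$ above a threshold depending on $p$, it is proved that
$$\langle\mathcal N\rangle^{0.386}\le\mathcal N\le\langle\mathcal N\rangle^{0.9}$$
with probability exponentially close to one in the number of spins. In a strong field the annealed complexity thus has the correct order of magnitude, but it is too large by a factor that stays bounded away from one as $h\to\infty$. In the same regime all optima lie in a narrow energy band, which excludes the energy that dominates the average. The proofs use neither the replica trick nor computer assistance.

## 1 Introduction

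The number of peaks is the simplest measure of how much a fitness landscape obstructs an adaptive walk. For random landscapes it is usually computed on average, although a population evolves on a single sample. One might expect this distinction to fade when the landscape is nearly additive, since epistasis is then a weak perturbation. We show that for the $p$-spin landscape it does not.

The energy of a sequence $\mathbf s\in\{\pm1\}^N$ is
$$\mathcal H(\mathbf s)=-\sum_{i_1<\dots<i_p}J_{i_1\dots i_p}s_{i_1}\cdots s_{i_p}-h\sum_i s_i ,\tag{1}$$
where the couplings are independent centred Gaussians of variance $p!/(2N^{p-1})$. An *optimum* is a sequence whose energy is raised by every single spin flip, and $\mathcal N$ is the number of optima. Averages are written $\langle\cdots\rangle$.

The annealed exponent $f=\lim N^{-1}\ln\langle\mathcal N\rangle$ was found for $p=2$ in zero field by Tanaka and Edwards [1] and Bray and Moore [2]. Dean [3] studied it in a field. De Oliveira and Fontanari [4] treated general $p$ and $h$. They obtained $f$, the energy density $\epsilon_t$ that dominates $\langle\mathcal N\rangle$, and the average number of pairs of optima, from which they concluded that the field destroys self-averaging. Rigorous derivations of $f$ are due to Addario-Berry, Devroye, Lugosi and Oliveira [5] for $p=2$, $h=0$, and to McKenna and Wu [6] in general. The exponent is positive for every $h$, and
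$$f=(1+o(1))\,\frac{p-1}{\pi}\,e^{-2h^2/p}\qquad(h\to\infty).\tag{2}$$

Much less is known about a typical sample. For pair interactions in zero field, Dandi, Gamarnik and Zdeborová [7] and Minzer, Sah and Sawhney [8] carried out second moment arguments, each with a numerically verified step. In a field there is the non-rigorous replica symmetric calculation of Roberts [9] for $p=2$. These works do not determine rigorously how far $f$ lies from the typical exponent in a strong field.

Our goal is to settle this up to a numerical factor. We say that an event has *overwhelming probability* if its complement has probability exponentially small in $N$, at fixed $p$ and $h$.

**Theorem 1.** *For each $p\ge2$ there is $h_0(p)$ such that, for every fixed $h\ge h_0(p)$, with overwhelming probability*
$$0.386\,f\le\frac1N\ln\mathcal N\le0.9\,f .$$

Viewed as an upper bound for a typical sample, the exponent of [4] can therefore be lowered by at least a tenth in all sufficiently strong fields. It cannot be lowered by a factor of $2.6$. The lower constant comes from $2\ln2-1=0.3862\ldots$

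The energies are misplaced as well. Let $Z$ be a standard Gaussian and put $\epsilon_*=-\langle|h+\sqrt{p/2}\,Z|\rangle$, the replica symmetric ground state energy.

**Theorem 2.** *For each $p\ge2$ there are $h_0(p)$ and $C(p)$ such that, for every fixed $h\ge h_0(p)$, with overwhelming probability any two optima differ in at most $CfN$ spins, and every optimum satisfies*
$$|\mathcal H/N-\epsilon_*|\le Ch^2f^{3/2}.$$
*On the other hand, $\epsilon_t=\epsilon_*+(2+o(1))hf$ as $h\to\infty$. Hence in a sufficiently strong field $\epsilon_t$ lies above the energy density of every optimum of a typical sample.*

The proofs rest on one construction: a weighted count of optima whose second moment matches the square of its mean on the exponential scale, although the overlaps are close to one. It gives the lower bound. It also supplies an optimum whose stabilities have a known distribution, and counting all optima as seen from that one gives the upper bound.

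Balancing a second moment by weights is an idea of Achlioptas and Peres [10]. Combining second moments with concentration goes back to Frieze [11] and is also used in [7]. Counting around a reference configuration is in the spirit of Franz and Parisi [12], and Sellke [13] used the energy barriers around gapped optima for $p=2$.

Section 2 sets up the one- and two-sequence averages. Sections 3 and 4 prove the two halves of Theorem 1, and Section 5 proves Theorem 2. Section 6 lists what remains open.

## 2 The formalism

Throughout, $p$ is fixed and $C$ denotes constants depending only on $p$. The limit $N\to\infty$ is taken first, with errors written $o(N)$ or $o_N(1)$. The symbol $o(1)$ refers to the subsequent limit $h\to\infty$. We write $\phi$ and $\Phi$ for the density and distribution function of $Z$, and $\Theta$ for the unit step function.

Let $H=\sqrt{2/p}\,\mathcal H$, and let the stability $\Delta_i$ be half the change of $H$ when $s_i$ is flipped. Put
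$$b=h\sqrt{2/p},\qquad\rho=\phi(b),\qquad\lambda=(p-1)\rho,\qquad\Lambda=(p-1)\rho^2,\qquad x_i=\Delta_i/\lambda .$$
The mean of $\Delta_i$ is $bs_i$. Consider two sequences with overlap $q=N^{-1}\sum_i\tau_i$, where $\tau_i=s_is_i'$. Counting shared couplings gives
$$\mathrm{Cov}\big(\Delta_i(\mathbf s),\Delta_j(\mathbf s')\big)=q^{p-1}\tau_i\delta_{ij}+\frac{p-1}{N}q^{p-2}\tau_i\tau_j+O\Big(\frac{\delta_{ij}}N+\frac1{N^2}\Big).\tag{3}$$

### One sequence

For $\mathbf s'=\mathbf s$ the covariance is invariant under permutations of the sites. As in [6], we may therefore write, in law,
$$x_i=s_iy_i+\omega .\tag{4}$$
Here the $y_i$ are independent copies of $y=(b+Z)/\lambda$, and $\omega$ is an independent centred Gaussian of variance $1/(N\Lambda)$. Both variances are exact up to factors $1+O(1/N)$.

The density of $y$ is $\Lambda e^{b\lambda y-\lambda^2y^2/2}$. Since $|\phi(b+t)-\phi(b)|\le C|t|/b$ for all real $t$,
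$$\Gamma(t):=\int_{-t}^te^{b\lambda y-\lambda^2y^2/2}\,dy=2t+o(1)\,t^2\qquad\text{uniformly in }t.\tag{5}$$
We have $\sum_{s=\pm1}\langle\Theta(sy+\omega)\rangle=1+\Lambda\Gamma(\omega)$ at fixed $\omega$. Laplace's method gives
$$f=\max_\omega\big\{\ln(1+\Lambda\Gamma(\omega))-\Lambda\omega^2/2\big\}=(2+o(1))\Lambda ,\tag{6}$$
and every maximizer is $2+o(1)$. This is (2).

### Two sequences

We write the Hamming distance as $d\Lambda N$, so that $q=1-2d\Lambda$. Let $y,y'$ be jointly Gaussian copies of $y$ with correlation $r=q^{p-1}$. Then
$$\sigma^2:=\mathrm{Var}(y-y')=2(1-r)/\lambda^2\le4d,$$
and $\sigma^2=4d+o(1)$ for bounded $d$.

The shift in (4) now has four components $\omega=(\omega_+,\omega_-,\omega'_+,\omega'_-)$, one for each sequence and each sign of $\tau_i$. We use the coordinates
$$A=\omega_++\omega_+',\quad B=\omega_+-\omega_+',\quad S=\omega_-+\omega_-',\quad T=\omega_--\omega_-'$$
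and the single-site average
$$W_\zeta(U,V)=\sum_{s,s'=\pm1}\zeta^{(1-ss')/2}\big\langle U(sy+\omega_{ss'})\,V(s'y'+\omega'_{ss'})\big\rangle .$$

Let $\nu$ be a law with bounded density. We say that $\mathbf s$ *has profile $\nu$* if the empirical distribution function of its $x_i$ is uniformly within $N^{-1/4}$ of that of $\nu$.

**Lemma 1.** *Let $U,V:\mathbb R\to[0,1]$ be nondecreasing. Let $\mathcal M(d)$ be the sum of $\prod_iU(x_i)V(x_i')$ over pairs at distance $d\Lambda N$, where either sequence may be required to have profile $\nu$. Then, uniformly in $d$,*
$$\frac{\ln\langle\mathcal M(d)\rangle}{N\Lambda}\le\sup_\omega\mathcal G+o_N(1),$$
*where*
$$\mathcal G=\frac{W_\zeta(Ue^{-\psi},Ve^{-\psi'})-1+\int(\psi+\psi')\,d\nu}{\Lambda}-d\ln\zeta-I(\omega),\qquad I=\frac{A^2+B^2+S^2+T^2}8 .\tag{7}$$
*The number $\ln\zeta$ and the functions $\psi,\psi'$ may depend on $d$ and $\omega$, provided they are uniformly bounded and the functions have uniformly bounded variation. For a sequence with no profile requirement, the corresponding function must vanish.*

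*For bounded $d$ and any fixed $\eta>0$, one may replace $I$ by*
$$I_\eta=(1-o(1))\,(A^2+B^2/\eta+S^2+\eta T^2)/8 .$$

*Proof.* We compare the stabilities with
$$\hat x_i=s_iy_i+\omega_{\tau_i},\qquad\hat x_i'=s_i'y_i'+\omega'_{\tau_i},$$
where the $(y_i,y_i')$ are independent copies of $(y,y')$, and $\omega$ is independent with density proportional to $e^{-N\Lambda I}$.

Evaluate both covariance matrices on a vector $(n_i,n_i')$. Let $\alpha$ and $\beta$ be the sums of $n_i$ over $\tau_i=1$ and $\tau_i=-1$, and define $\alpha',\beta'$ likewise. The $y$'s reproduce the first term of (3). The second term contributes $1/(N\Lambda)$ times
$$(\alpha+\beta)^2+(\alpha'+\beta')^2+2q^{p-2}(\alpha-\beta)(\alpha'-\beta').\tag{8}$$
This is at most $2(\alpha^2+\beta^2+\alpha'^2+\beta'^2)$, which is the contribution of $\omega$.

At $q=1$, expression (8) equals $(\alpha+\alpha')^2+(\beta+\beta')^2+2(\alpha-\alpha')(\beta-\beta')$. For bounded $d$ it is therefore at most
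$$(1+o(1))\big[(\alpha+\alpha')^2+\eta(\alpha-\alpha')^2+(\beta+\beta')^2+(\beta-\beta')^2/\eta\big],$$
which is the contribution of $\omega$ when $I_\eta$ is used.

To cover the error term of (3), add independent Gaussian noise of variance $O(1/N)$ to each hatted variable. The difference of the two covariance matrices is then positive semidefinite, with diagonal entries $O(1/N)$. So $(\hat x,\hat x')$ has the law of $(x,x')$ plus an independent Gaussian vector. With probability at least $1/2$, all entries of that vector are smaller than $N^{-1/3}$ in modulus. We may thus replace $(x,x')$ by $(\hat x,\hat x')$. The price is a factor $2$, a translation of $U$ and $V$ by $N^{-1/3}$, and a doubled tolerance in the profile.

Now fix $\omega$. Every pair counted satisfies
$$\prod_i\zeta^{(1-\tau_i)/2}=\zeta^{d\Lambda N},\qquad\sum_i\psi(\hat x_i)=N\int\psi\,d\nu+o(N),$$
and similarly for $\psi'$. Insert these identities and then drop all restrictions on the pair. The sum factorizes into $(W_\zeta+o_N(1))^N$. The noise and the translation contribute only $o_N(1)$, because the functions have bounded variation and $y$ has bounded density. Finally use $\ln W\le W-1$ and integrate over $\omega$ by Laplace's method, which applies because $W_\zeta$ is bounded. ∎

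Only bounded $d$ and $\omega$ will matter.

**Lemma 2.** *Suppose that $U$ and $V$ equal $\Theta$ outside $[-5,5]$, and take $\zeta=e$, $\psi=\psi'=0$. There are constants $K,K'$ such that, for large $h$, $\mathcal G\le-10$ whenever $d\ge K$ or $|\omega|\ge K'$. With $I_\eta$ the same holds for $d\le K$ and $|\omega|\ge K'(\eta)$.*

*Proof.* If $|y|$ and $|y'|$ both exceed $5+|\omega|$, only the term $s=\mathrm{sgn}\,y$, $s'=\mathrm{sgn}\,y'$ contributes to $W_\zeta$. Hence
$$W_\zeta-1\le2\,\mathrm{Prob}(yy'<0)+C\Lambda\Gamma(5+|\omega|).$$
The derivative of a Gaussian quadrant probability with respect to the correlation is the density at the corner. Therefore
$$\mathrm{Prob}(yy'<0)=\int_r^1\frac{e^{-b^2/(1+t)}}{\pi\sqrt{1-t^2}}\,dt\le C\rho\sqrt{1-r}\le C\Lambda\sqrt d .$$
By (5), $\mathcal G\le-d+C\sqrt d+C(1+|\omega|)+o(1)|\omega|^2-I(\omega)$, and the same holds with $I_\eta$. ∎

Let $d$ and $\omega$ now be bounded. All the limits below are uniform on such sets. Write $y-y'=\sigma Z$. The midpoint $\bar y=(y+y')/2$ is independent of $Z$. Its density is $\Lambda\gamma(\bar y)$, where
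$$\gamma(t)=(1+o(1))\exp\frac{2b\lambda t-\lambda^2t^2}{1+r}$$
and the prefactor does not depend on $t$. Thus $\gamma\to1$ and $\gamma',\gamma''\to0$ locally uniformly, and all three are bounded in modulus by $2e^{|t|}$. In the limit, $\bar y$ is spread uniformly with density $\Lambda$.

Let $\Lambda\,\Xi(v,v')$ be the probability that exactly one of $y>v$ and $y'>v'$ holds. This event says that $\bar y$ lies between $v-\sigma Z/2$ and $v'+\sigma Z/2$. So $\Xi(v,v')\to\langle|\sigma Z-v+v'|\rangle$.

When $\sigma$ is bounded away from zero, the first two derivatives converge too. This follows by differentiating
$$\Xi(v,v')=\int dt\,\frac1\sigma\,\phi\Big(\frac{t+v-v'}\sigma\Big)\int_{-|t|/2}^{|t|/2}\gamma\Big(\frac{v+v'}2+z\Big)dz .$$

Put $\bar\Xi(v,v')=\frac12[\Xi(v,v')+\Xi(-v,-v')]$. The product of two indicators is half their sum minus half the modulus of their difference. This gives the exact formula and its limit:
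$$\begin{aligned}\frac{W_\zeta(\Theta,\Theta)-1}\Lambda&=\frac{\Gamma(\omega_+)+\Gamma(\omega_+')}2-\bar\Xi(\omega_+,\omega_+')+\zeta\Big[\frac{\Gamma(\omega_-)+\Gamma(\omega_-')}2+\bar\Xi(\omega_-,-\omega_-')\Big]\\&=A-\langle|\sigma Z+B|\rangle+2\zeta\big\langle[\sigma Z+S]_+\big\rangle+o(1),\end{aligned}\tag{9}$$
where $[t]_+=\max(t,0)$. Again two derivatives converge when $\sigma$ is bounded away from zero.

### Multiple flips and concentration

Let $\mathbf s^D$ be $\mathbf s$ with the spins in the set $D$ flipped, and write
$$H(\mathbf s^D)-H(\mathbf s)=2\sum_{i\in D}\Delta_i+R_D .\tag{10}$$
For large $N$, the covariance matrix of $\Delta=(\Delta_i)$ has eigenvalues in $[1/2,2p]$. By a chi-square tail bound there is $C_0(p)\ge2$ such that, with overwhelming probability, $\|\Delta-b\mathbf s\|\le C_0\sqrt N$ for all $\mathbf s$.

**Lemma 3.** *Fix $\mathbf s$ and $0<\delta<1/2$, and let $N$ be large. Conditionally on any value of $\Delta$ with $\|\Delta-b\mathbf s\|\le C_0\sqrt N$,*
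$$\max_{|D|\le\delta N}|R_D|\le C\delta^{3/2}\sqrt{\ln(1/\delta)}\,N$$
*except with probability at most $\delta^{\delta N}$.*

*Proof.* The remainder $R_D$ is a linear combination, with bounded coefficients, of the couplings having at least two indices in $D$. So its variance is at most $C\delta^2N$. Its covariance with $\Delta_i$ is $O(\delta)$ for $i\in D$ and $O(\delta^2)$ otherwise, and this vector of covariances has norm at most $C\delta^{3/2}\sqrt N$. The conditional mean of $R_D$ is therefore at most $C\delta^{3/2}N$ in modulus. Conditioning does not increase the variance. A union bound over the at most $(e/\delta)^{\delta N}$ sets completes the proof. ∎

We also use the following consequence of the Gaussian concentration inequality.

**(C)** *Let $L$ be an $O(\sqrt N)$-Lipschitz function of the standardized couplings. If $L\ge aN-o(N)$ with probability at least $e^{-o(N)}$, then for every $a'<a$ we have $L\ge a'N$ with overwhelming probability.*

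## 3 Lower bound on the typical number of optima

Define
$$u(t)=\tfrac12\Theta(t+2)+\tfrac12\Theta(t-2),\qquad\theta=\Gamma'(2)=2e^{-2\lambda^2}\cosh2b\lambda,\qquad w(\mathbf s)=\prod_iu(x_i-\theta).$$
For large $h$ we have $\theta>2$ and $\theta=2+O(b^2\lambda^2)$. Any $\mathbf s$ with $w(\mathbf s)>0$ is thus an optimum, with all $\Delta_i\ge\kappa:=\lambda(\theta-2)>0$. The essential property of the weight is that, almost everywhere,
$$u(t)+u(-t)=1.\tag{11}$$

### First moment

By (11), we can draw $y$ and then choose $s=\pm1$ with probability $u(\pm y)$. Let $\nu$ be the law of $sy+\theta$. The energy is determined by the stabilities through
$$-H=\frac1p\sum_i\big(\Delta_i+(p-1)bs_i\big).\tag{12}$$
Accordingly, put $E_\theta=p^{-1}\langle\lambda(sy+\theta)+(p-1)bs\rangle$.

Fix a small $\delta>0$, depending on $h$, and let $k=\lfloor\delta N\rfloor$. Call $\mathbf s$ *regular* if it has profile $\nu$, if $|H/N+E_\theta|\le N^{-1/4}$, and if
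$$\mathcal B(\mathbf s):=\min_{|D|=k}\big[H(\mathbf s^D)-H(\mathbf s)\big]\ge\kappa k .$$
Let $X$ be the sum of $w(\mathbf s)$ over regular sequences.

In (4), restrict $\omega$ to $[\theta,\theta+1/N]$. This has probability $e^{-N\Lambda\theta^2/2-o(N)}$. For such $\omega$, the total single-site weight $\sum_s\langle u(sy+\omega-\theta)\rangle$ is at least one. After normalization, the pairs $(s_i,y_i)$ are independent and have the law just described, up to errors $O(1/N)$.

The first two regularity conditions, and the bound $\|\Delta-b\mathbf s\|\le2\sqrt N$, therefore hold with probability tending to one. If $\delta$ is small enough, (10) and Lemma 3 give the third condition as well. Hence
$$\langle X\rangle\ge e^{-N\Lambda\theta^2/2-o(N)}.\tag{13}$$

### Second moment

We claim that, for large $h$,
$$\langle X^2\rangle\le e^{-N\Lambda\theta^2+o(N)}.\tag{14}$$
Apply Lemma 1 with $U=V=u(\cdot-\theta)$, keeping only the profile condition. There are $N+1$ values of $d$, so it suffices to achieve $\mathcal G\le-\theta^2$ for all $d$ and $\omega$. By Lemma 2 we may assume that $d$ and $\omega$ are bounded.

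**Distant pairs: $\sigma\ge7/4$.** Take $\zeta=1$ and $\psi=\psi'=0$. Consider the point $\omega^0=(\theta,\theta,\theta,\theta)$. There, (11) gives $W_1=1$ exactly, whatever the correlation $r$. Since $u'$ is even, each of the four first derivatives of $W_1$ equals
$$\big\langle u'(y)\,[u(y')+u(-y')]\big\rangle=\langle u'(y)\rangle=\Lambda\theta/2 .$$
Also $I=|\omega|^2/4$, so $I(\omega^0)=\theta^2$ and each first derivative of $I$ equals $\theta/2$. Thus $\omega^0$ is exactly a stationary point of $\mathcal G$, with value $-\theta^2$.

It remains to show that $\mathcal G$ is concave on the bounded region. We have $u(t)=\langle\Theta(t+\xi)\rangle$, where $\xi=\pm2$ with equal probabilities. Let $\xi'$ be an independent copy of $\xi$, and put $Y=\sigma Z+\xi+\xi'$. By (9), the Hessian of $\mathcal G$ differs by $o(1)$ from that of
$$-\langle|Y+B|\rangle+\langle|Y+S-4|\rangle-(A^2+B^2+S^2+T^2)/8 .$$
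This function is uniformly strictly concave if the density of $Y$ is bounded by a constant smaller than $1/8$.

That density is the convolution of an even density with itself. By the Cauchy–Schwarz inequality it is largest at the origin, where it equals
$$\frac{1+e^{-8/\sigma^2}}{2\sigma\sqrt{2\pi}} .$$
This expression decreases with $\sigma$ and is below $0.123$ at $\sigma=7/4$. Hence $\mathcal G\le-\theta^2$ for large $h$.

**Close pairs: $\sigma\le7/4$.** Take $\zeta=3/10$. Let $\psi=\psi'=-\frac12\ln2$ on $(\theta-2,\theta+2)$ and zero elsewhere. This interval has $\nu$-measure $\Lambda\Gamma(2)=(4+o(1))\Lambda$.

The modified weight is $\langle\Theta(x-\theta+\xi)\rangle$, where now $\xi=2$ with probability $1/\sqrt2$ and $\xi=-2$ otherwise. By (7) and (9),
$$\begin{aligned}\mathcal G\le{}&-4\ln2+\frac{\sigma^2}4\ln\frac{10}3+\Big(A-4-\frac{A^2}8\Big)+\Big(\langle\xi+\xi'\rangle-\langle|\sigma Z+B+\xi-\xi'|\rangle\Big)\\&+\Big(0.6\,\big\langle[\sigma Z+S-4+\xi+\xi']_+\big\rangle-\frac{S^2}8\Big)+o(1).\end{aligned}$$
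Put $a=\langle|Z|\rangle=\sqrt{2/\pi}$. We bound the three large brackets in turn.

- The first is at most $-2$.
- The second is largest at $B=0$, by symmetry and convexity. We have $\mathrm{Prob}(\xi\ne\xi')=\sqrt2-1$ and $\langle\xi+\xi'\rangle=4(\sqrt2-1)$. So this bracket is at most $-(2-\sqrt2)a\sigma$.
- In the third, $\xi+\xi'$ equals $4$ with probability $1/2$ and is otherwise at most $0$. So this bracket is at most $0.3\,(a\sigma+[S]_++[S-4]_+)-S^2/8\le0.3\,a\sigma+0.18$.

Altogether,
$$\mathcal G\le-4.592-0.228\,\sigma+0.301\,\sigma^2+o(1).$$
The quadratic is convex and is below $-4.06$ at both $\sigma=0$ and $\sigma=7/4$. Since $\theta^2\to4$, this proves (14).

### From the moments to a typical sample

By (13), (14) and the Paley–Zygmund inequality, the event $\mathcal E=\{X\ge\langle X\rangle/2\}$ satisfies
$$\mathrm{Prob}(\mathcal E)\ge e^{-o(N)}.\tag{15}$$
A sequence with profile $\nu$ has $w\le2^{-N\Lambda\Gamma(2)+o(N)}$. On $\mathcal E$ there are therefore at least $e^{N\Sigma-o(N)}$ regular sequences, where
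$$\Sigma=\Lambda\big(\Gamma(2)\ln2-\theta^2/2\big)=(2\ln2-1+o(1))\,f .$$

Apply (C) to
$$L=\ln\sum_{\mathbf s}\exp\Big(-\frac2{\kappa\delta}\big[\kappa k-\mathcal B(\mathbf s)\big]_+\Big).$$
Each regular sequence contributes $1$ to the sum, and no sequence contributes more. The sequences with $\mathcal B\le0$ contribute less than $1$ in total. So for every $\Sigma'<\Sigma$, with overwhelming probability at least $e^{N\Sigma'}$ sequences have $\mathcal B>0$.

For each of these, the minimum of $H$ over the Hamming ball of radius $k$ is not on the boundary of the ball. Almost surely there are no ties, so this minimum is an optimum. A given optimum arises from at most $(e/\delta)^{\delta N}$ sequences. The threshold on $h$ in (14) did not depend on $\delta$, so $\delta$ may be taken as small as we please. As $2\ln2-1>0.386$, the lower bound of Theorem 1 follows.

## 4 Upper bound on the typical number of optima

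We now estimate $\langle\mathcal NX\rangle$, which counts all optima as seen from a regular one. Apply Lemma 1 with $U=\Theta$ and $V=u(\cdot-\theta)$, requiring profile $\nu$ of the second sequence. Lemma 2 disposes of $d\ge K$. For $d\le K$ we use $I_\eta$, and Lemma 2 again lets us assume that $\omega$ is bounded.

The density of $\nu$, divided by $\Lambda$, tends to $n(x)=2u(x-2)$. This function equals $0$ for $x<0$, $1$ on $(0,4)$, and $2$ for $x>4$.

With $\zeta\in\{1,6/5\}$ to be chosen, take $\psi=0$. Take $\psi'=\ln\chi$ on $x>0$ and zero elsewhere, where
$$\chi(x)=\Phi\Big(\frac x\sigma\Big)+\zeta\,\Phi\Big(\frac{S-x}\sigma\Big)\ge\frac12 .$$
For $\sigma=0$ the distribution functions are read as step functions.

To evaluate $W_\zeta$, let $x$ denote the argument of $V$. The argument of $U$ is then $x+B\pm\sigma Z$ if $s=s'$, and $S-x\pm\sigma Z$ if $s\ne s'$. Subtract from $W_\zeta$ the quantity
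$$\sum_{s'}\langle u(s'y'+\omega_+'-\theta)\rangle=1+\Lambda\big(A-B-4+o(1)\big).$$
What remains has Gaussian decay in $x$, so the uniform limit of Section 2 applies. It gives
$$\frac{W_\zeta-1}\Lambda=A-B-4+\int_0^\infty n(x)\Big[\frac{\Phi((x+B)/\sigma)+\zeta\Phi((S-x)/\sigma)}{\chi(x)}-1\Big]dx+o(1).$$

The integral vanishes at $B=0$. Since $n/\chi\le4$, it is at most $4|B|$ in general. Moreover $A-4-A^2/8\le-2$ and $5|B|-B^2/(8\eta)\le50\eta$. Therefore
$$\mathcal G\le-2+50\eta+\Psi+o(1),\qquad\Psi=\int_0^\infty n\ln\chi\,dx-\frac{\sigma^2}4\ln\zeta-\frac{S^2}8 .\tag{16}$$

**Lemma 4.** *Take $\zeta=1$ for $\sigma\le8.5$ and $\zeta=6/5$ for $\sigma>8.5$. Then $\Psi\le1.792$ for all $\sigma\ge0$ and all real $S$.*

*Proof.* **Case $\sigma>8.5$.** Put
$$Q(S)=\int_0^\infty n(x)\,\Phi\Big(\frac{S-x}\sigma\Big)dx=\big\langle[\sigma Z+S]_++[\sigma Z+S-4]_+\big\rangle .$$
By Taylor's formula,
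$$0\le\langle[\sigma Z+t]_+\rangle-\frac{a\sigma+t}2\le\frac{at^2}{4\sigma}\le\frac{t^2}{40}.$$
Using $\ln\chi\le\chi-1$, we find
$$\Psi\le\frac65Q(S)-Q(0)-\frac{S^2}8-\frac{\sigma^2}4\ln\frac65\le0.08+0.96\,S-0.065\,S^2+0.16\,\sigma-0.0455\,\sigma^2 .$$
The terms in $S$ sum to at most $3.55$, and those in $\sigma$ to at most $-1.92$. So $\Psi\le1.71$.

**Case $\sigma\le8.5$.** Here $\chi=1+G$, where $G(x)=\Phi(x/\sigma)-\Phi((x-S)/\sigma)$. If $S\le0$, then $G\le0$ and $\Psi\le0$. So let $S>0$. By continuity we may also assume $\sigma>0$.

The function $G$ is symmetric about $S/2$ and has integral $S$ over the line. Its maximum is $g=F(S/2\sigma)$, where $F(t)=\mathrm{Prob}(|Z|<t)$. Put $\ell=\ln(1+g)$. Reflecting the part $x>4$ about $S/2$ gives
$$\int_0^\infty n\ln\chi\,dx=\Big(\int_0^\infty+\int_{-\infty}^{S-4}\Big)\ln(1+G)\,dx\le\int_{\mathbb R}\ln(1+G)\,dx+[S-4]_+\,\ell .$$

Next, $\int_0^{\sqrt2t}F\ge tF(t)$ for $t\ge0$. Indeed, both sides vanish at $0$ together with their first derivatives. The inequality between their second derivatives reduces to $e^{-t^2/2}\ge1-t^2/2$. Consequently
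$$\int_{\mathbb R}G^2dx=\int_0^SF\Big(\frac x{\sqrt2\,\sigma}\Big)dx\ge\frac{Sg}{\sqrt2}.$$

The function $(t-\ln(1+t))/t^2$ is decreasing, so $\ln(1+G)\le G-G^2(g-\ell)/g^2$. Also $\ell/g=\ell/(e^\ell-1)\le1-\ell/2+\ell^2/12$. Combining these estimates,
$$\Psi\le S(1-m)+[S-4]_+\,\ell-\frac{S^2}8,\qquad m=\frac1{\sqrt2}\Big(\frac\ell2-\frac{\ell^2}{12}\Big).\tag{17}$$
At $S=4$ we have $g\ge F(4/17)>0.1859$, so $\ell>0.17$ and $m>0.0584$.

For $S\le4$, note that $m$ is a concave function of $S$ vanishing at $0$. So $m\ge0.0146\,S$, and (17) gives $\Psi\le S-0.1396\,S^2<1.791$.

For $S\ge4$ we have $0.17\le\ell\le\ln2$. Maximizing (17) over $S$ at fixed $\ell$ gives
$$\Psi\le2-4m+2(\ell-m)^2.$$
The right side is convex in $\ell$. It is below $1.792$ at $\ell=0.17$ and below $1.6$ at $\ell=\ln2$. ∎

To apply (C) we need a Lipschitz version of $\ln\mathcal N$. Put
$$\mathcal N_M=\sum_{\mathbf s}\prod_iU_M(x_i)\ge\mathcal N,\qquad U_M(x)=\exp\big(-M\min\{1,M[-x]_+\}\big).$$
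At fixed $h$, replacing $\Theta$ by $U_M$ changes every single-site average above by $O(1/M)$, uniformly in $d$ and $\omega$. Take $\eta=10^{-5}$, then $h$ large, and then $M$ large. By (16) and Lemma 4,
$$\langle\mathcal N_MX\rangle\le e^{(1.794-2)N\Lambda+o(N)}.$$

Together with (13) and (15), this gives, for large $h$,
$$\langle\mathcal N_M\mid\mathcal E\rangle\le\frac{2\langle\mathcal N_MX\rangle}{\langle X\rangle\,\mathrm{Prob}(\mathcal E)}\le e^{1.795N\Lambda+o(N)}.$$
By Markov's inequality, $\ln\mathcal N_M\le1.795N\Lambda+o(N)$ with probability at least $\mathrm{Prob}(\mathcal E)/2$.

The function $-\ln\mathcal N_M$ is $O(\sqrt N)$-Lipschitz. So (C) yields $\ln\mathcal N\le1.796N\Lambda$ with overwhelming probability. Since $0.9f=(1.8+o(1))\Lambda$, the proof of Theorem 1 is complete.

## 5 Overlap and energy of the optima

Apply Lemmas 1 and 2 with $U=V=\Theta$. The average number of pairs of optima at distance at least $K\Lambda N$ is exponentially small. This is the first assertion of Theorem 2.

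Next use Lemma 3 with $\delta=K\Lambda$. Consider the optima that satisfy its hypothesis and violate its conclusion. Their average number is at most $\langle\mathcal N\rangle\,\delta^{\delta N}$, which is exponentially small for large $h$ by (6). By (10), with overwhelming probability all pairs of optima therefore satisfy
$$H(\mathbf s')-H(\mathbf s)\ge-Cb\rho^3N .$$
So every optimum lies within $Cb\rho^3N$ of the ground state energy.

On $\mathcal E$ some optimum has $H/N=-E_\theta+o_N(1)$. Hence, with probability at least $e^{-o(N)}$, the ground state energy density is within $Cb\rho^3$ of $-E_\theta$. Applying (C) to $\pm\min H$, the same holds with overwhelming probability after enlarging $C$.

It remains to evaluate $E_\theta$. Put $E_*=\langle|b+Z|\rangle=2\rho+b\langle\mathrm{sgn}\,y\rangle$. From the density of $y$, for bounded $t\ge0$,
$$P(t):=\big\langle\mathrm{sgn}(y)\,(\lambda y+(p-1)b)\,\Theta(|y|-t)\big\rangle=pE_*-2\lambda+O(b^2\rho^3).$$
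In the law defining $\nu$, the spin equals $\mathrm{sgn}\,y$ for $|y|>2$ and is unbiased otherwise. Hence
$$E_\theta=\frac{\lambda\theta+P(2)}p=E_*+O(b^2\rho^3).$$
Since $\epsilon_*=-\sqrt{p/2}\,E_*$, this proves the second assertion.

Finally, the average $\langle\mathcal N\rangle$ is dominated by the maximizers $\omega$ of (6). They satisfy
$$\omega=\frac{\Gamma'(\omega)}{1+\Lambda\Gamma(\omega)}=2+O(b^2\rho^2).$$
Given $\omega$, the sites are independent. Both spin values are allowed when $|y|<\omega$, and only $\mathrm{sgn}\,y$ is allowed otherwise. By (12), the dominant value of $-H/N$ is
$$\frac1p\Big[\lambda\omega+\frac{P(\omega)}{1+\Lambda\Gamma(\omega)}\Big]=E_*-(4+o(1))\Lambda b .$$
Multiplying by $-\sqrt{p/2}$ gives $\epsilon_t=\epsilon_*+(2+o(1))hf$. This completes the proof of Theorem 2.

## 6 Conclusion

At fixed $p$ and in a sufficiently strong field, the typical number of optima is $\exp(cNe^{-2h^2/p})$, with $c$ confined between two positive constants. The annealed calculation of [4] therefore captures the rate at which the landscape becomes smooth. It never becomes asymptotically exact, however, and its dominant energy lies outside the band occupied by the optima.

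The scaling of Section 2 suggests why. The optima differ on a number of spins of order $\Lambda N$, and for those spins the interactions are as large as the local fields. Increasing $h$ shrinks this subsystem without weakening its coupling.

We have not shown that $\ln\mathcal N/\ln\langle\mathcal N\rangle$ converges, nor have we estimated $h_0(p)$. The limiting expressions (9) and (16) do not contain $p$. This suggests that the ratio tends, as $N\to\infty$ and then $h\to\infty$, to one constant common to all $p$. By Theorem 1, any such constant lies between $0.386$ and $0.9$.
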